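# Priority among Sources of Topological Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the rules that merge the evidence topologies of any number of sources without creating evidence, and whose beliefs respond to update by conditioning. Each source ranges over a class of spaces with some simple closure properties. Up to conditional belief, every such rule is a join of finite lexicographic chains, and a source can overrule another only if all its spaces are $T_D$. For sources ranging over all spaces we obtain an Arrow theorem: unanimity and conditioning alone force the conditional beliefs of the join of a fixed set of sources. For finitely many $T_D$ sources, one complete and decidable modal logic covers all the chain rules.

---

Evidence logic has two main semantics. In *neighborhood evidence logics* (NEL) [4, 7], evidence consists of sets of states, and finite combinations of evidence generate a topology. In the *relational evidence logics* (REL) of Baltag and Occhipinti Liberman [6], evidence consists of preorders, which are ranked by reliability and merged by an aggregator. The second semantics was designed to extend the first, but two gaps remain.

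1. *Finite combination is lost.* With infinitely many pieces of evidence, an REL agent can have aggregated evidence that no finite part of her evidence supports [6, Proposition 2]. So NEL has finite combination without reliability, and REL has reliability without finite combination.
2. *The range of aggregators is left open.* The paper [6] studies the intersection rule and the lexicographic rule, and asks about others. The standard way to pool topologies is their join [3], which treats all sources alike.

We determine when the two semantics can be combined, and by which aggregators. Call an aggregator *grounded* if its output is included in the join of its inputs. Say that it satisfies *conditioning* if its beliefs after an update with $P$ are its earlier beliefs conditional on $P$. Each source ranges over an *evidence type*: a class of spaces closed under deleting and duplicating states, adding a piece of evidence, and adjoining a top or bottom state. We assume no neutrality or definability, and the set of sources may be infinite.

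1. *A classification* (Theorem 1). Up to conditional belief, the grounded aggregators that satisfy conditioning are the joins of finite lexicographic chains in which every source but the last has only $T_D$ spaces in its type.
2. *The limits of priority* (Corollary 1). Such an aggregator can implement a priority order iff every source has finitely many superiors, all of them $T_D$. For countable, second-countable $T_0$ spaces, $T_D$ is equivalent to learnability in the limit [5, 9]. In that setting, a source can overrule another only if its own evidence suffices to learn the actual state.
3. *An Arrow theorem* (Theorem 2). If the sources range over all spaces, then every unanimous aggregator satisfying conditioning has the conditional beliefs of the join of a fixed set of sources. Groundedness is not assumed. Each source is either fully trusted or ignored.
4. *A common logic* (Theorem 3). For finitely many $T_D$ sources, we axiomatize a decidable logic in which all the chain rules are definable. Relational and topological models validate the same formulas.

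The closest earlier result is due to Andréka, Ryan and Schobbens [1], who characterize the priority operators on preorders by Arrow-style conditions. See also [16] for oligarchies on preorders and [11] for graphs. The part of our proof that concerns pairs of states follows that tradition. The new part concerns limits, and it changes the conclusion. For preorders, lexicographic rules exist, and infinitely many sources allow rules based on nonprincipal ultrafilters [1, 14]. For arbitrary topologies, Theorem 2 excludes both. Earlier modal logics of lexicographic merge [10, 15] have relational semantics.

## 1 Topological Evidence and Its Aggregators

**Evidence spaces.** Let $\sigma$ be a topology on a nonempty set $W$. Write $x\le y$ if every open set containing $x$ contains $y$, that is, if $x\in\mathrm{cl}\{y\}$. Write $<$ and $\approx$ for the strict and symmetric parts of $\le$, and $[x]$ for the $\approx$-class of $x$. We identify a preorder with its topology of upward closed sets, and call such spaces *relational*.

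A space is $T_D$ if every $x$ has an open neighborhood containing no $y<x$. This is the axiom of Aull and Thron [2], except that we allow equivalent states. Relational spaces and $T_1$ spaces are $T_D$.

**Belief.** Following [4], $Q$ is *believed conditional on* $P$ if $Q\cap P$ contains a dense open subset of the subspace $P$. Equivalently, $P\setminus Q$ is nowhere dense in $P$. Plain belief is the case $P=W$. On relational spaces, these are the notions used in [6].

Write $\sigma\equiv\sigma'$ if the two topologies have the same conditional beliefs. This relation passes to subspaces. It can be described by the derivative
$$d_\sigma A=\{x : x\in\mathrm{cl}(A\setminus[x])\}.$$

**Lemma 1.** *$\sigma\equiv\sigma'$ iff $d_\sigma=d_{\sigma'}$. In that case $\sigma$ and $\sigma'$ have the same strict order.*

All proofs are collected in the appendix.

**Definition 1 (Evidence type).** An *evidence type* is a nonempty class of nonempty spaces that is closed under the following operations on a space $(W,\sigma)$:

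- *Pullback:* form $\{f^{-1}V:V\in\sigma\}$, for any map $f:W'\to W$ with $W'\neq\emptyset$.
- *Evidence addition:* form the topology generated by $\sigma$ and one subset of $W$.
- *Adjoining a top state $z$:* the open sets become $\emptyset$ and the sets $V\cup\{z\}$ with $V\in\sigma$.
- *Adjoining a bottom state $z$:* the open sets become those of $\sigma$ and $W\cup\{z\}$.

Examples are the spaces with finitely many open sets, the relational spaces, the $T_D$ spaces, the second-countable spaces, and all spaces. Every type contains all finite spaces.

**Evidence aggregators.** Fix a nonempty set $I$ of *sources*, each with an evidence type. A source is $T_D$ if every space in its type is $T_D$. A *profile* on $W$ is a family $\tau=(\tau_i)_{i\in I}$ of topologies on $W$ of the respective types. Its restriction to a nonempty $P\subseteq W$ is $\tau|P$.

**Definition 2 (Aggregator).** An *aggregator* assigns a topology $Ag(\tau)$ on $W$ to every profile $\tau$ on every nonempty set $W$. We consider these conditions:

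- *Groundedness:* $Ag(\tau)\subseteq\bigvee_i\tau_i$.
- *Conditioning:* $Ag(\tau|P)\equiv Ag(\tau)|P$.
- *Restriction:* $Ag(\tau|P)=Ag(\tau)|P$.
- *Unanimity:* if $\tau_i=\sigma$ for all $i$, then $Ag(\tau)\equiv\sigma$.

An aggregator may use any fixed information about the sources, such as a priority order or weights. Groundedness is the finite-combination principle of NEL. Conditioning amounts to the law $[!p]Bq\leftrightarrow(p\to B^pq)$. Restriction is stronger, and amounts to the reduction axiom for $[!\varphi]\Box\psi$ in [6].

**Example 1 (The law).** Let $W=\mathbb N\cup\{a,b\}$. In state $n$, a proposed law survives exactly $n$ tests. In states $a$ and $b$, it survives all tests. A laboratory provides the evidence sets $\{n,n+1,\dots\}\cup\{a,b\}$. A less reliable source provides the single set $W\setminus\{b\}$.

Suppose that an aggregator satisfies Conditioning and is lexicographic on two-state models. Then $n<b$ for all $n$, since the laboratory prevails. Also $b<a$, since the second source breaks the tie. So some aggregated open set contains $a$ and omits $b$. Being upward closed, it omits every $n$. Thus $\{a\}$ is open. The agent has evidence that entails the law, although no nonempty finite combination of her sources' evidence does.

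**Chain rules.** A topology is determined by its convergent ultrafilters. We will let the sources vote on whether an ultrafilter $\mathcal U$ on $W$ converges to a state $x$.

**Definition 3 (Vote).** A *vote* is an element of $\{0,1,2\}^I$. Given a profile, put
$$\mathrm{vt}(x,\mathcal U)_i=\begin{cases}0&\text{if }[x]_i\in\mathcal U,\\ 1&\text{if }\mathcal U\to x\text{ in }\tau_i\text{ and }[x]_i\notin\mathcal U,\\ 2&\text{if }\mathcal U\not\to x\text{ in }\tau_i.\end{cases}$$
If $\mathcal U$ is principal at $y$, we write $\mathrm{vt}(x,y)$. The three cases then read $x\approx_iy$, $x<_iy$ and $x\not\le_iy$.

**Definition 4 (Hierarchy).** A *chain* is a nonempty finite sequence $s=(s_1,\dots,s_k)$ of distinct sources such that $s_1,\dots,s_{k-1}$ are $T_D$. It *rejects* a vote $v$ if $v$ is $0$ at $s_1,\dots,s_{k-1}$ and $2$ at $s_k$. A *hierarchy* is a set $S$ of chains closed under nonempty prefixes. We write $\mathcal A_S$ for the set of votes that no chain in $S$ rejects.

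So each member of a chain has a veto, which it can use when all earlier members are indifferent.

**Lemma 2.** *For every hierarchy $S$ and profile $\tau$, there is a unique topology $\mathsf{lex}_S(\tau)$ in which $\mathcal U\to x$ iff $\mathrm{vt}(x,\mathcal U)\in\mathcal A_S$. The aggregator $\mathsf{lex}_S$ satisfies Groundedness and Restriction.*

A union of hierarchies gives the join of their topologies. In particular, the one-element chains $(i)$ with $i\in O$ give $\bigvee_{i\in O}\tau_i$.

## 2 The Possible Aggregators

**The classification.** Our main result says that the chain rules exhaust the possibilities.

**Theorem 1.** *Let $Ag$ be a grounded aggregator, for any set of sources and any evidence types.*

1. *$Ag$ satisfies Conditioning iff there is a hierarchy $S$ with $Ag(\tau)\equiv\mathsf{lex}_S(\tau)$ for all $\tau$.*
2. *$Ag$ satisfies Restriction iff $Ag=\mathsf{lex}_S$ for some hierarchy $S$.*

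**Priority orders.** Let $\preceq$ be a preorder on $I$, and call $j$ a *superior* of $i$ if $i\prec j$. The lexicographic rule of [1, 6] relates $x$ to $y$ iff
$$\text{for every } i,\ \text{either } x\le_iy,\ \text{or } x<_jy\text{ for some superior }j\text{ of }i.\tag{1}$$
An aggregator *implements* $\preceq$ if, on two-state profiles, its strict order is the strict part of (1).

**Corollary 1.** *Some grounded aggregator satisfying Conditioning implements $\preceq$ iff every source has finitely many superiors, all of them $T_D$. In that case exactly one grounded aggregator satisfying Restriction implements $\preceq$, and its order is given by (1) on every profile.*

This aggregator is a common extension of the two semantics. With equally reliable sources it is the join, so it gives the NEL topology however many pieces of evidence there are. With finitely many relational sources it is the lexicographic rule of REL.

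The finiteness condition matters even when each source has finitely many open sets. For instance, an infinite sequence of the prioritized additions of [6], each placed above the previous ones, produces a priority order that no grounded aggregator satisfying Conditioning implements.

**Unrestricted sources.** On the class of all spaces, Unanimity can take the place of Groundedness.

**Theorem 2.** *Suppose that every source ranges over all spaces. An aggregator $Ag$ satisfies Unanimity and Conditioning iff there is a nonempty $O\subseteq I$ such that*
$$Ag(\tau)\equiv\bigvee_{i\in O}\tau_i\quad\text{for all }\tau.$$
*It satisfies Unanimity and Restriction iff the same holds with equality.*

Large state spaces play no role here. Let $\kappa\ge|I|$ be an infinite cardinal. The proofs of Theorems 1 and 2 are unchanged if types and aggregators are confined to sets of size at most $\kappa$. For countably many sources, countable models suffice.

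**Unanimous belief.** The join can lose a belief held by every source. Baltag, Gattinger and Gomes [3] argue that such losses are to be expected of any realistic notion of group belief. Under our conditions, avoiding them requires a dictator.

**Corollary 2.** *A grounded aggregator satisfying Conditioning preserves every plain belief shared by all sources iff there is one source whose plain beliefs it adopts on every profile.*

## 3 The Logic of Chain Rules

In this section $I$ is finite and all sources are $T_D$. A *model* is a profile of $T_D$ topologies with a valuation.

**Syntax and semantics.** For votes $u,v$, let $u\vee v$ be their pointwise maximum. Write $u\sqsubseteq v$ if $u_i=v_i$ whenever $v_i\neq2$. We denote constant votes by $\bar0$ and $\bar2$. This notation will also be used for infinite $I$.

**Definition 5 (Language and satisfaction).** Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle v\rangle\varphi,$$
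where $v$ is a vote. The formula $\langle v\rangle\varphi$ holds at $x$ iff some ultrafilter $\mathcal U$ containing the truth set of $\varphi$ has $\mathrm{vt}(x,\mathcal U)\sqsubseteq v$. We put $[v]=\neg\langle v\rangle\neg$.

Since a hierarchy $S$ is closed under prefixes, $u\sqsubseteq v\in\mathcal A_S$ implies $u\in\mathcal A_S$. Hence the interior operator of $\mathsf{lex}_S$ is defined by
$$\Box_S\varphi:=\bigwedge_{v\in\mathcal A_S}[v]\varphi.$$
The universal modality $\forall$ is $[\bar2]$. Basic evidence for $\varphi$ is $\bigvee_i\Box_{\{(i)\}}\varphi$, and belief in $\varphi$ is $\forall\Diamond_S\Box_S\varphi$.

**Definition 6 ($\mathsf L_I$).** The system $\mathsf L_I$ is the normal modal logic for the operators $[v]$ with these axioms:

- V1: $\langle u\rangle\varphi\to\langle v\rangle\varphi$, for $u\sqsubseteq v$.
- V2: $\varphi\to\langle\bar0\rangle\varphi$.
- V3: $\langle u\rangle\langle v\rangle\varphi\to\langle u\vee v\rangle\varphi$.
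- V4: $\varphi\to[v]\langle v\rangle\varphi$, for $v\in\{0,2\}^I$.

The $T_D$ assumption is used for V3, as it is for transitivity in the logic of the topological derivative [12].

**Theorem 3.** *For finite $I$, the system $\mathsf L_I$ is decidable. It is sound and strongly complete both for $T_D$ models and for relational models.*

**Evidence dynamics.** Votes are unchanged in subspaces. Updates can therefore be eliminated by the usual atomic and Boolean laws together with
$$[!\chi][v]\varphi\leftrightarrow(\chi\to[v][!\chi]\varphi).$$
A re-evaluation of reliability from $S$ to $S'$ leaves the profile unchanged, and is expressed by replacing $\Box_S$ with $\Box_{S'}$.

## 4 Conclusions and Future Work

For sources ranging over evidence types, priority is compatible with finite combination and conditioning exactly when each source has finitely many superiors and all of them are $T_D$. Three questions lie outside our results.

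- *Separated sources.* The Hausdorff spaces and the metrizable spaces do not form evidence types. Which aggregators exist on those domains alone?
- *Belief without aggregated evidence.* We required the output to be a topology. More rules may exist if it need only be a system of conditional beliefs.
- *Infinitely many sources.* Theorems 1 and 2 cover this case, but the axiomatization does not.

## PROOFS APPENDIX

### PROOF OF LEMMA 1

We use two elementary facts. First,
$$\mathrm{cl}\,A=dA\cup\{x:[x]\cap A\ne\emptyset\}.\tag{2}$$
Second, a set $A\subseteq P$ is nowhere dense in $P$ iff $A\subseteq\mathrm{cl}(P\setminus\mathrm{cl}\,A)$.

*Conditional beliefs determine $d$.* We have $a<x$ iff $\{a\}$ is nowhere dense in $\{a,x\}$, so they determine the strict order. Given $A$ and $x$, put $D=\{a\in A:a<x\}$. Then $x\in dA$ iff $x\in\mathrm{cl}(A\setminus\mathrm{cl}\{x\})$ or $x\in\mathrm{cl}\,D$. The first alternative says that $\{x\}$ is nowhere dense in $A\cup\{x\}$. The second says that $D$ is not nowhere dense in $D\cup\{x\}$.

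*$d$ determines conditional beliefs.* We claim that $A\subseteq P$ is nowhere dense in $P$ iff there is a set $C\subseteq P$ with
$$C\cap(A\cup dA)=\emptyset\quad\text{and}\quad A\subseteq dC.$$
If $A$ is nowhere dense, take $C=P\setminus\mathrm{cl}\,A$.

Conversely, let $C$ be given, and suppose that an open set $V$ has $\emptyset\neq V\cap P\subseteq\mathrm{cl}\,A$. Then $V$ meets $A$, so it contains some $c\in C$. As $c\notin dA$, we may shrink $V$ around $c$ so that $V\cap A\subseteq[c]$. By (2), each point of $V\cap C$ is equivalent to a point of $A$, which must lie in $V$. Hence $V\cap C\subseteq[c]$, and there is some $a\in A\cap[c]$. Now $V$ witnesses $a\notin dC$, a contradiction. ∎

We record a consequence. Say that $\mathcal U$ *converges properly* to $x$ if $\mathcal U\to x$ and $[x]\notin\mathcal U$. This holds iff $x\in dA$ for all $A\in\mathcal U$. In turn, $x\in dA$ iff some ultrafilter containing $A$ converges properly to $x$. So $\sigma\equiv\sigma'$ iff the two topologies have the same proper convergence.

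### PROOF OF LEMMA 2

Let $x\in W$ and $s=(s_1,\dots,s_k)\in S$. Put $E_m=\bigcap_{l<m}[x]_{s_l}$, with $E_1=W$. Choose sets $V_m\in\tau_{s_m}$ containing $x$ such that, for $m<k$, the set $V_m$ contains no $y<_{s_m}x$. Call the set
$$N=\bigcap_{m\le k}\bigl(V_m\cup(W\setminus E_m)\bigr)$$
*basic at $x$*. We claim that for each $y\in N$, the set $N$ includes a set basic at $y$.

If $y\in E_k$, then $N$ itself is basic at $y$. Otherwise let $m<k$ be least with $y\not\approx_{s_m}x$. Then $y\in V_m$, so $y\not\le_{s_m}x$. Use the prefix $(s_1,\dots,s_m)$ and the sets
$$V_1,\ \dots,\ V_{m-1},\ V_m\setminus\mathrm{cl}_{s_m}\{x\}.$$
The resulting set is basic at $y$. It is included in the first $m$ terms of the intersection defining $N$, and it is disjoint from $E_{m+1}$. So it is included in $N$.

Let $\mathsf{lex}_S(\tau)$ be generated by all basic sets. By the claim, $\mathcal U\to x$ iff $\mathcal U$ contains every set basic at $x$. This fails iff, for some choice as above and some $m$, we have $E_m\in\mathcal U$ and $V_m\notin\mathcal U$. That is, it fails iff a chain in $S$ rejects $\mathrm{vt}(x,\mathcal U)$.

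An ultrafilter that converges to $x$ in the join has its vote in $\{0,1\}^I\subseteq\mathcal A_S$. This gives Groundedness. If $x\in P\in\mathcal U$, then restriction to $P$ does not change the vote. This gives Restriction. ∎

### PROOF OF THEOREM 1

The right-to-left directions follow from Lemma 2. For the others, let $F$ be grounded and satisfy Conditioning. The proof has four steps.

1. We show that the strict order of $F$ depends only on votes.
2. We define a set $\mathcal A$ of accepted votes and show that it is closed under two kinds of limit.
3. We extract a hierarchy $S$ with $\mathcal A=\mathcal A_S$.
4. We pass from pairs of states to ultrafilters by adding states to the profile.

Write $\le_F$ for the order of $F(\tau)$, where $\tau$ is the profile at hand. Groundedness gives
$$x\le_iy\text{ for all }i\quad\Longrightarrow\quad x\le_Fy.\tag{3}$$
By Conditioning and Lemma 1, whether $x<_Fy$ depends only on $\tau|\{x,y\}$.

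Besides top and bottom states, every type allows the following ways of adding a state $z$ to a space on $W$. Each leaves the subspace $W$ unchanged.

- A *clone of $x$* is obtained by pullback, and has $z\approx x$.
- A *successor of $x$* is obtained by adding a clone and then the open set $(W\setminus\mathrm{cl}\{x\})\cup\{z\}$. Then $x<z$, and for $y\in W$ we have $y\le z$ iff $y\le x$. The sets $(V\setminus\mathrm{cl}\{x\})\cup\{z\}$, for open $V\ni x$ in $W$, form a neighborhood base at $z$.
- A *cap of a closed set $C$* is obtained by adding a top state and then the open set $W\setminus C$. For $y\in W$ we have $y\le z$ iff $y\in C$.

We also use the following profile, which we call a *fan*. Given a vote $w$ and votes $(u^a)_{a\in X}$, it is a profile on $X\sqcup\{y,z\}$ with
$$\mathrm{vt}(a,y)=u^a,\qquad \mathrm{vt}(y,z)=w,\qquad \mathrm{vt}(a,z)=u^a\vee w,$$
in which $a\approx_ia'$ whenever $u^a_i=u^{a'}_i$. To build its $i$-th topology, take the preorder on $\{p_0,p_1,p_2,q\}$ generated by $p_1\le p_0$, by $p_0\le q$ if $w_i\le1$, and by $q\le p_0$ if $w_i=0$. Pull it back along $a\mapsto p_{u^a_i}$, $y\mapsto p_0$, $z\mapsto q$.

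**Step 1: Strict votes.**

**Lemma 3.** *There is a set $\mathcal D$ of votes such that, in every profile, $x<_Fy$ iff $\mathrm{vt}(x,y)\in\mathcal D$. Moreover:*

- (D1) $\bar0\notin\mathcal D$.
- (D2) *If $u\sqsubseteq w\in\mathcal D$, then $u\in\mathcal D$.*
- (D3) *If $u\in\mathcal D\cup\{0,1\}^I$ and $w\in\mathcal D$, then $u\vee w\in\mathcal D$.*

*Proof.* The *pattern* of $(x,y)$ records, for each source, which of $\approx$, $<$, $>$ and $\parallel$ (incomparability) holds. Suppose that $x<_Fy$, with pattern $t$. By (3), $t$ is not constantly $\approx$.

Take a disjoint pair $(x',y')$, and make $x'$ a clone of $x$ and $y'$ a clone of $y$ for all sources. By (3), $x'\approx_Fx<_Fy\approx_Fy'$. Passing through a third pair if necessary, we find that every pair with pattern $t$ is strictly ordered by $F$. Call such a pattern *strict*.

Let $t'$ result from $t$ by replacing each $>$ with $\parallel$. Add a state $z$ to $\{x,y\}$. Where $t_i$ is $>$, put $z$ strictly above $y$ and incomparable with $x$. Elsewhere make it a clone of $y$. Then $x<_Fy\le_Fz$, so $t'$ is strict.

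Now let $t''$ agree with $t'$ wherever $t'$ is not $\parallel$. There is a three-state profile in which $(x,y)$ and $(y,z)$ have pattern $t'$, while $(x,z)$ has pattern $t''$. Indeed, where $t'$ is $\parallel$, the state $y$ is incomparable with both others, and their relation can be chosen freely. By transitivity, $t''$ is strict.

This shows that strictness depends only on the vote, and it proves (D2). Property (D1) follows from (3). For (D3), apply transitivity and (3) in a fan with $|X|=1$. ∎

**Step 2: Accepted votes.** Define
$$\mathcal A=\{v: v\vee w\in\mathcal D\text{ for all }w\in\mathcal D\}.$$

**Lemma 4.** *The set $\mathcal A$ has these properties.*

- (A1) *It includes $\mathcal D\cup\{0,1\}^I$ and is closed under $\vee$.*
- (A2) *If $u\sqsubseteq v\in\mathcal A$, then $u\in\mathcal A$.*
- (A3) *If $v$ agrees on each finite $J\subseteq I$ with some $v^J\in\mathcal A$, then $v\in\mathcal A$.*
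- (A4) *If $v\in\mathcal A$, $v_j=1$, and $j$ is not $T_D$, then the vote $v'$ obtained by changing $v_j$ to $0$ is in $\mathcal A$.*

*Proof.* (A1) follows from (D3) and the associativity of $\vee$. (A2) follows from (D2), since $u\sqsubseteq v$ implies $u\vee w\sqsubseteq v\vee w$. For the other two we use the following observation.

$(*)$ Suppose that $x$ is in the closure of $A$ in the join, that $\mathrm{vt}(a,y)\in\mathcal D$ for all $a\in A$, and that $\mathrm{vt}(y,z)\in\mathcal D$. Then $\mathrm{vt}(x,z)\in\mathcal D$.

Indeed, Groundedness gives $x\in\mathrm{cl}_FA\subseteq\mathrm{cl}_F\{y\}$, so $x\le_Fy<_Fz$.

For (A3), fix $w\in\mathcal D$. Let $A$ contain a state $a_J$ for each finite $J\subseteq I$. Form the fan for $w$ with $X=A\sqcup\{x\}$, $u^{a_J}=v^J\vee w$ and $u^x=v\vee w$. A basic neighborhood of $x$ in the join involves a finite set $J$ of sources, so it contains $a_J$. By $(*)$, $v\vee w\in\mathcal D$.

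For (A4), again fix $w\in\mathcal D$. If $w_j\neq0$, then $v'\vee w=v\vee w\in\mathcal D$. Suppose $w_j=0$. Since $j$ is not $T_D$, its type contains a space $A\cup\{x\}$ in which $x\in\mathrm{cl}\,A$ and $a<x$ for all $a\in A$. For source $j$, add $y$ and $z$ to this space as clones of $x$. For every other source, use the fan for $w$ in which all states of $A\cup\{x\}$ receive the vote $v\vee w$.

The other sources are indiscrete on $A\cup\{x\}$, so $x$ is in the closure of $A$ in the join. Moreover,
$$\mathrm{vt}(a,y)=v\vee w,\qquad\mathrm{vt}(y,z)=w,\qquad\mathrm{vt}(x,z)=v'\vee w.$$
By $(*)$, $v'\vee w\in\mathcal D$. ∎

**Step 3: The hierarchy.** Let $S$ consist of the chains $s$ such that no nonempty prefix of $s$, including $s$ itself, rejects a member of $\mathcal A$. This is a hierarchy.

**Lemma 5.** $\mathcal A=\mathcal A_S$.

*Proof.* Clearly $\mathcal A\subseteq\mathcal A_S$. Let $v\in\mathcal A_S$, and let $J\subseteq I$ be finite. By (A3), it suffices to find a member of $\mathcal A$ that agrees with $v$ on $J$.

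Start with the empty sequence $t$. While there is a $T_D$ source $i\in J$ outside $t$ with $v_i=0$ and $(t,i)\in S$, append it to $t$. When this stops, split the remaining sources of $J$ into
$$J_1=\{i:(t,i)\in S\},\qquad J_2=\{i:(t,i)\notin S\}.$$
For each $i\in J_2$, the chain $(t,i)$ rejects some $u^i\in\mathcal A$. Thus $u^i$ is $0$ on $t$ and $2$ at $i$. It is at most $1$ on $J_1$, since no chain in $S$ rejects it.

Let $u$ be the maximum of these finitely many votes and the indicator function of $J_1$. By (A1), $u\in\mathcal A$. It is $0$ on $t$, $1$ on $J_1$, and $2$ on $J_2$.

The vote $v$ is also $0$ on $t$. For $i\in J_1$ we have $v_i\ne2$, because $v\in\mathcal A_S$. If $v_i=0$, then $i$ is not $T_D$, because the construction of $t$ has stopped. So (A4) lets us change $u$ to agree with $v$ on $J_1$, and (A2) does the same on $J_2$. ∎

**Step 4: From pairs to ultrafilters.** Put $L=\mathsf{lex}_S$, so that $x\le_Ly$ iff $\mathrm{vt}(x,y)\in\mathcal A$. Call a source *active* if it occurs in a chain of $S$. Let $e_i$ be the vote that is $1$ at $i$ and $0$ elsewhere.

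**Lemma 6.** *If $i$ is active, then $e_i\in\mathcal D$. In every profile, $x<_Fy$ iff $x<_Ly$.*

*Proof.* Suppose that $e_i\notin\mathcal D$, and let $w\in\mathcal D$. Take a pair with $\mathrm{vt}(y,z)=w$. Add $x$ as a top state for source $i$ and as a clone of $y$ for the others. Then $\mathrm{vt}(y,x)=e_i$, so $y\approx_Fx$ by (3). Hence $x<_Fz$, that is, $2e_i\vee w\in\mathcal D$. Thus $2e_i\in\mathcal A$. Every chain ending in $i$ rejects $2e_i$, so $i$ is not active.

For the second assertion, put $v=\mathrm{vt}(x,y)$ and $v'=\mathrm{vt}(y,x)$. These votes have the same zeros, and $v\vee v'\in\{0,2\}^I$.

If $v\in\mathcal D$, then $v\in\mathcal A$. If also $v'\in\mathcal A$, then $\bar0\sqsubseteq v\vee v'\in\mathcal D$, contrary to (D1) and (D2). So $x<_Ly$.

Conversely, suppose that $v\in\mathcal A$ and that a chain in $S$ ending in $i$ rejects $v'$. That chain does not reject $v$, so $v_i=1$. Therefore $v=v\vee e_i\in\mathcal D$. ∎

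Conditioning does not determine which states $F$ treats as equivalent. We can control this by extending the profile.

**Lemma 7.** *Given a profile on $W$ and $x\in W$, there is an extension of the profile in which, for all $y\in W$, we have $x\approx_Fy$ iff $x\approx_Ly$. In this extension, $x\le_Fy$ iff $x\le_Ly$ for all $y\in W$.*

*Proof.* For each active $i$, add a state $z_i$ that is a successor of $x$ for source $i$ and a clone of $x$ for all others. Add also a state $b$ that is a clone of $x$ for the active sources and a bottom state for the others. For each source, this means one pullback followed by one further state. So the extension respects the types.

Suppose $x\approx_Fy$. For active $i$ we have $\mathrm{vt}(x,z_i)=e_i\in\mathcal D$. So $y<_Fz_i$, and hence $y<_Lz_i$. If a chain in $S$ ending in $i$ rejected $\mathrm{vt}(y,x)$, it would also reject $\mathrm{vt}(y,z_i)$. Thus $y\le_Lx$. By Lemma 6 this inequality is not strict.

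Suppose $x\approx_Ly$. Induction along each chain gives $x\approx_iy$ for every active $i$. So $b\le_ix$ and $b\le_iy$ for all $i$, and (3) gives $b\le_Fx$ and $b\le_Fy$. Since $b\approx_Lx\approx_Ly$, Lemma 6 shows that neither inequality is strict. Hence $x\approx_Fy$.

The last assertion follows from the first and Lemma 6. ∎

We now prove that $F(\tau)\equiv L(\tau)$ by comparing proper convergence. Fix $x\in W$ and an ultrafilter $\mathcal U$ on $W$, and let $v=\mathrm{vt}(x,\mathcal U)$. We identify $\mathcal U$ with the ultrafilter it generates on any larger set.

Both $F$ and $L$ satisfy Conditioning. So extending the profile does not affect whether $\mathcal U$ converges properly to $x$ in either of them. We will add one state $z$, and then apply Lemma 7 to $W\cup\{z\}$ and $x$. In the final extension, $[x]_F\in\mathcal U$ iff $[x]_L\in\mathcal U$. It therefore suffices to show that, in that extension, $\mathcal U\to x$ in $F$ iff $v\in\mathcal A$.

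*Case 1: some $(s_1,\dots,s_k)\in S$ rejects $v$.* Choose a $\tau_{s_k}$-closed set $C\in\mathcal U$ with $x\notin C$. Then
$$A=C\cap\bigcap_{m<k}[x]_{s_m}\in\mathcal U.$$
Let $z$ be a clone of $x$ for $s_1,\dots,s_{k-1}$, a cap of $C$ for $s_k$, and a top state for all other sources. By (3), $A\subseteq\mathrm{cl}_F\{z\}$. If $\mathcal U\to x$ in $F$, then $x\le_Fz$, so $x\le_Lz$ by Lemma 7. But the same chain rejects $\mathrm{vt}(x,z)$. So $\mathcal U\not\to x$ in $F$.

*Case 2: $v\in\mathcal A$.* For source $i$, let $z$ be

- a bottom state, if $v_i=2$;
- a successor of $x$, if $v_i=1$ and $i$ is $T_D$;
- a clone of $x$, otherwise.

Then $\mathcal U\to z$ for every source. This is immediate for bottom states and clones. In the successor case, $T_D$ gives an open $V\ni x$ in $W$ with $V\cap\mathrm{cl}_i\{x\}=[x]_i$. Since $V\in\mathcal U$ and $[x]_i\notin\mathcal U$, we get $\mathrm{cl}_i\{x\}\notin\mathcal U$, as required. By Groundedness, $\mathcal U\to z$ in $F$.

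The vote $\mathrm{vt}(x,z)$ differs from $v$ only by having $0$ in place of $1$ at sources that are not $T_D$. Such sources occur only at the ends of chains, so no chain in $S$ rejects this vote. Hence $x\le_Lz$, and $x\le_Fz$ by Lemma 7. Every $F$-open set containing $x$ thus contains $z$, and so belongs to $\mathcal U$.

This proves part 1. If $F$ satisfies Restriction, then Lemma 7 shows that $F(\tau)$ and $L(\tau)$ have the same equivalence classes already on $W$. They also have the same derivative, so they are equal by (2). This proves part 2. ∎

### PROOF OF THEOREM 2

The right-to-left directions are immediate. Let $F$ satisfy Unanimity and Conditioning. We construct a grounded aggregator with the same conditional beliefs.

Given $\tau$ on $W$, put $W^*=W\sqcup(W\times W\times\mathbb N)$. For $x\in W$, let $\mathcal N_x$ be the filter on $W\times\mathbb N$ generated by the sets $N\times\{n,n+1,\dots\}$, where $N$ is a neighborhood of $x$ in $\bigvee_i\tau_i$. Let $\tau_i^*$ be generated by

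- the sets $V\cup(V\times V\times\mathbb N)$, for $V\in\tau_i$;
- the sets $W^*\setminus(\{x\}\times E)$, where $x\in W$ and the complement of $E\subseteq W\times\mathbb N$ belongs to $\mathcal N_x$.

Inspection of these generators gives three facts.

1. $\tau^*|W=\tau$.
2. For every source, $(x,y,n)<y$. Indeed, each generator containing $(x,y,n)$ contains $y$, and the singleton of $(x,y,n)$ is closed.
3. All sources induce the same topology on $X_x=\{x\}\cup(\{x\}\times W\times\mathbb N)$. Its nonempty open sets are the sets $\{x\}\cup(\{x\}\times N)$ with $N\in\mathcal N_x$. No other state of $X_x$ is equivalent to $x$.

Suppose that $x$ is in the closure of $A\subseteq W$ in $\bigvee_i\tau_i$. Then $A\times\mathbb N$ meets every member of $\mathcal N_x$. So $x\in d(\{x\}\times A\times\mathbb N)$ in the common topology on $X_x$. By Unanimity, Conditioning and Lemma 1, the same holds in $F(\tau^*)$.

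Applying this reasoning to the two-state subspaces in fact 2 gives $(x,y,n)<y$ in $F(\tau^*)$. Hence, in $F(\tau^*)$,
$$x\in\mathrm{cl}(\{x\}\times A\times\mathbb N)\subseteq\mathrm{cl}\,A.$$
So the aggregator $F'(\tau)=F(\tau^*)|W$ is grounded.

Conditioning gives $F'(\tau)\equiv F(\tau)$ for all $\tau$, so $F'$ also satisfies Conditioning. By Theorem 1, there is a hierarchy $S$ with $F'(\tau)\equiv\mathsf{lex}_S(\tau)$ for all $\tau$. No source is $T_D$, since the laboratory's space in Example 1 is not. So all chains have length one, and $\mathsf{lex}_S(\tau)=\bigvee_{i\in O}\tau_i$ for a fixed set $O$. Unanimity on a strictly ordered pair gives $O\ne\emptyset$.

If $F$ satisfies Restriction, then $F'=F$, and part 2 of Theorem 1 gives equality. ∎

### PROOF OF COROLLARIES 1 AND 2

**Corollary 1.** Suppose that a grounded aggregator satisfying Conditioning implements $\preceq$. By Theorem 1, so does some $\mathsf{lex}_S$.

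Fix $i$. A pair with vote $e_i$ is strictly ordered by (1). Its reverse has vote $2e_i$, which must therefore be rejected by some $s\in S$ ending in $i$. If $i\prec j$, then a pair with $y<_ix$, $x<_jy$, and ties elsewhere also has $x$ strictly below $y$ under (1). So $s$ does not reject $2e_i\vee e_j$, which means that $j$ precedes $i$ in $s$. Hence $i$ has finitely many superiors, all of them $T_D$.

Conversely, assume this condition. Let $S$ consist of the chains in which every entry is preceded by all its superiors. We claim that $v\in\mathcal A_S$ iff every $i$ with $v_i=2$ has a superior $j$ with $v_j=1$.

The last entry of a rejecting chain violates the right-hand side. In the other direction, suppose that $i$ violates it. Among $i$ and its superiors, choose a maximal $i'$ with $v_{i'}=2$. All superiors of $i'$ have vote $0$. Listing them from the top down, followed by $i'$, gives a chain in $S$ that rejects $v$. This proves the claim, so the order of $\mathsf{lex}_S$ is (1).

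For uniqueness, note that the hierarchy in the proof of Theorem 1 is constructed from $\mathcal D$, and $\mathcal D$ is determined by the strict order on two-state profiles. ∎

**Corollary 2.** One direction is trivial. For the other, Theorem 1 lets us assume that the aggregator is $\mathsf{lex}_S$. A pair strictly ordered in the same way by all sources shows that $S\ne\emptyset$.

Suppose that $(i),(j)\in S$ with $i\ne j$. On $\{x,y,z\}$, let the only nontrivial comparison be $x<z$ for source $j$, and $x<y$ for every other source. All sources believe $\{y,z\}$. But $\{x\}$ is open in the aggregate, so this belief is lost.

Hence all chains begin with the same source $i$, and $\tau_i\subseteq\mathsf{lex}_S(\tau)$. Let $V$ be dense and open in $\tau_i$, and let $x\notin V$. Some ultrafilter containing $V$ converges to $x$ in $\tau_i$. Its vote at $i$ is $1$, so no chain in $S$ rejects it. Thus $V$ is dense and open in the aggregate, which therefore adopts every plain belief of $i$. ∎

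### PROOF OF THEOREM 3

**Soundness.** Normality, V1 and V2 are immediate. For V4, let $\varphi$ hold at $x$, and let $\mathrm{vt}(x,\mathcal U)\sqsubseteq v$. The finite intersection $\bigcap_{v_i=0}[x]_i$ belongs to $\mathcal U$. Each of its states satisfies $\langle v\rangle\varphi$, as witnessed by the principal ultrafilter at $x$.

For V3, let $\mathcal U$ witness $\langle u\rangle\langle v\rangle\varphi$ at $x$. For each $y$ satisfying $\langle v\rangle\varphi$, choose a witness $\mathcal U_y$. The ultrafilter
$$\mathcal V=\{A:\{y:A\in\mathcal U_y\}\in\mathcal U\}$$
contains the truth set of $\varphi$. Fix $i$ with $u_i,v_i\le1$. Every $\tau_i$-open set containing $x$ belongs to $\mathcal V$. There are three cases.

- If $u_i=v_i=0$, then $[x]_i\in\mathcal V$.
- If $u_i=0$ and $v_i=1$, then $[x]_i=[y]_i\notin\mathcal U_y$ for $\mathcal U$-almost all $y$. So $[x]_i\notin\mathcal V$.
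- If $u_i=1$, then by $T_D$ the open set $W\setminus\mathrm{cl}_i\{x\}$ belongs to $\mathcal U$, and hence to $\mathcal V$. So again $[x]_i\notin\mathcal V$.

Thus $\mathrm{vt}(x,\mathcal V)\sqsubseteq u\vee v$.

**Completeness.** The axioms are Sahlqvist formulas. By Sahlqvist's theorem [8], $\mathsf L_I$ is sound and strongly complete for the Kripke frames satisfying these conditions:

- $R_u\subseteq R_v$ for $u\sqsubseteq v$;
- $R_{\bar0}$ is reflexive;
- $R_u\circ R_v\subseteq R_{u\vee v}$;
- $R_v$ is symmetric for $v\in\{0,2\}^I$.

Let $v^-$ result from $v$ by replacing each $1$ with $2$. In these frames $R_v^{-1}\subseteq R_{v^-}$.

As in [6, 13], unravel a pointed model on such a frame into a tree of histories with edges labelled by votes. Let $\beta(h)$ be the last state of the history $h$, and copy the valuation along $\beta$. For an edge labelled $v$ from $h$ to $h'$, put $h\le_ih'$ if $v_i\le1$, and also $h'\le_ih$ if $v_i=0$. Take the preorders generated by these pairs.

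Any two histories $h,h'$ are joined by a unique simple path. Give its forward steps their edge labels $v$, and its backward steps the labels $v^-$. Every walk from $h$ to $h'$ takes all these steps. Hence $\mathrm{vt}(h,h')$ is the maximum of the labels, with $\bar0$ for the empty path. The frame conditions give
$$\beta(h)\;R_{\mathrm{vt}(h,h')}\;\beta(h').$$
Conversely, each $R_v$-successor of $\beta(h)$ is $\beta(h')$ for a child $h'$ with $\mathrm{vt}(h,h')=v$.

In a relational model with finitely many sources, $\mathcal U$ contains the set $\{y:\mathrm{vt}(x,y)=\mathrm{vt}(x,\mathcal U)\}$. So principal ultrafilters suffice in Definition 5. By induction on formulas, $h$ and $\beta(h)$ satisfy the same formulas. This proves strong completeness for relational models, and hence for $T_D$ models.

**Decidability.** Suppose that $\varphi$ is satisfied in a Kripke model as above, and let $\Sigma$ be its set of subformulas. Identify states that agree on $\psi$ and $\langle w\rangle\psi$ for all $\psi\in\Sigma$ and all votes $w$. Relate the classes of $x$ and $y$ by $R_v$ iff, for all such $\psi$ and $w$,
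$$y\models\langle w\rangle\psi\ \Rightarrow\ x\models\langle v\vee w\rangle\psi,\qquad x\models\langle w\rangle\psi\ \Rightarrow\ y\models\langle v^-\vee w\rangle\psi.$$
By V3 and $R_v^{-1}\subseteq R_{v^-}$, related states give related classes. By V2, if the classes are related and $y\models\psi$, then $x\models\langle v\rangle\psi$. So truth of the formulas in $\Sigma$ is preserved.

The quotient satisfies the four frame conditions. Reflexivity and symmetry are immediate. The inclusion condition follows from V1, because $u\sqsubseteq v$ implies $u\vee w\sqsubseteq v\vee w$ and $u^-\vee w\sqsubseteq v^-\vee w$. The composition condition follows from $(u\vee v)^-=u^-\vee v^-$.

The quotient has at most $2^{|\Sigma|(3^{|I|}+1)}$ states. Satisfiability can therefore be decided by searching the Kripke models up to this size. ∎
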